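\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{On the Worst-Case Regret of Exponential Weights\\
with Non-monotone Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

How large can the regret of the exponentially weighted average forecaster be
when its learning rates go up as well as down?
For non-increasing rates, Chernov~\cite{Ch}, following~\cite{CZ},
gives the bound $(\ln N)/\eta_n+\frac18\sum_t\eta_t$.
This note shows that for general rates the first term can be replaced
by the cost of a transport process, a version of the Double Coverage
algorithm for the $k$-server problem~\cite{CKPV}
run on the requests $1/\eta_1,\ldots,1/\eta_n$.
The resulting bound (Theorem~\ref{thm:upper}) contains Chernov's.
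With many experts and small rates of a fixed relative precision,
it is asymptotically exact for \emph{every individual sequence} of rates,
uniformly in the sequence and its length (Theorem~\ref{thm:exact}).
Without these assumptions, Theorem~\ref{thm:all} determines the regret
up to a factor of~$40$.
Earlier results are discussed at the end.

The notation follows~\cite[\S~2.3]{CBL}.
Fix $N\ge2$, $n\ge1$ and positive rates $\eta_1,\ldots,\eta_n$,
and write $\Lambda=\ln N$ and $\beta_t=1/\eta_t$.
At step $t$ the forecaster averages the advice $f_{i,t}$ of the $N$ experts
with weights proportional to $e^{-\eta_tL_{i,t-1}}$,
where $L_{i,t}$ is the cumulative loss of expert~$i$.
Its own cumulative loss is $\widehat L_t$.
Let $R_n$ be the supremum of $\widehat L_n-\min_iL_{i,n}$
over all advice, all outcomes $y_t$, and all $[0,1]$-valued loss functions
$\ell$ that are convex in the prediction.
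All lower bounds below use the absolute loss on $[0,1]$ with $y_t=0$.
Then the experts can be given any losses in $[0,1]$,
and the forecaster suffers their weighted mean.

The transport process starts with mass $\Lambda$ at the point $0$ of
$[0,\infty)$. Moving mass $\mu$ over distance $d$ takes work $\mu d$.
At step $t$, move mass from the left of $\beta_t$ to the point $\beta_t$,
nearest mass first, until one unit of work is done or no mass remains
on that side. Do the same on the right of $\beta_t$,
with a second unit of work.
Let $C_t$ be the total work spent on rightward moves in steps $1,\ldots,t$.

\begin{theorem}\label{thm:upper}
All positive rates satisfy
\begin{equation}\label{eq:upper}
R_n\le C_n+\frac18\sum_{t=1}^n\eta_t\,.
\end{equation}
If $\eta_1\ge\ldots\ge\eta_n$, then $C_n\le(\ln N)/\eta_n$.
\end{theorem}
\begin{proof}
Call a function on $[0,\infty)$ \emph{admissible} if it is convex,
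non-decreasing and $\Lambda$-Lipschitz.
Let $\pi_t$ be the (finitely supported) distribution of mass after step $t$.
The function
$$
U_t(b)=C_t+\int(b-s)^+\,\pi_t(ds)
$$
is admissible, and $U_0(b)=\Lambda b$.
Moving unit mass from $s<\beta_t$ to $\beta_t$ adds
$(\beta_t-\max\{b,s\})^+$ to its value at $b$.
Moving unit mass from $s>\beta_t$ adds $(\min\{b,s\}-\beta_t)^+$.
Hence
\begin{equation}\label{eq:U}
U_t(b)\le U_{t-1}(b)+\ind{b\ne\beta_t}\,.
\end{equation}

We claim that $V\le U_t$ for every admissible $V$ that is bounded above by the
right-hand side of~\eqref{eq:U}.
First, $V(\beta_t)\le U_{t-1}(\beta_t)=U_t(\beta_t)$.
Consider one side of $\beta_t$.
If a full unit of work was done there, let $c$ be the farthest point
from which mass was taken.
Then $U_t=U_{t-1}+1\ge V$ at $c$ and beyond it.
Between $\beta_t$ and $c$ the function $U_t$ is affine,
so $V\le U_t$ by convexity.
If less work was done, no mass remains on that side.
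Then $U_t$ has slope $0$ there (on the left) or slope $\Lambda$
(on the right), and again $V\le U_t$.

Now let $H$ denote entropy and put
$$
\Phi_t(b)=\widehat L_t+b\ln\sum_{i=1}^Ne^{-L_{i,t}/b}
=\widehat L_t+\max_p\Bigl(bH(p)-\sum_{i=1}^Np_iL_{i,t}\Bigr)\,,
$$
where $p$ ranges over probability vectors and the second expression
is used for $b=0$.
This function is admissible, $\Phi_0=U_0$, and $\Phi_n(0)$ is the regret.
We have
\begin{equation}\label{eq:Phi}
\Phi_t(b)\le\Phi_{t-1}(b)+1\,,\qquad
\Phi_t(\beta_t)\le\Phi_{t-1}(\beta_t)+\eta_t/8\,.
\end{equation}
The first inequality holds because the losses lie in $[0,1]$.
The second follows from the convexity of $\ell$ and Hoeffding's lemma:
$\ln\E e^{-\eta X}\le-\eta\E X+\eta^2/8$ for $X\in[0,1]$
\cite[Lemma~A.1]{CBL}.
By induction, the claim gives $\Phi_t-\frac18\sum_{k\le t}\eta_k\le U_t$.
Taking $t=n$ and $b=0$ proves~\eqref{eq:upper}.

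For non-increasing rates, mass moves only to the right and never passes
$\beta_n$, so $C_n\le\Lambda\beta_n$.
\end{proof}

Call the rates \emph{$\rho$-separated} if
$|\eta_s-\eta_t|\ge\rho\max\{\eta_s,\eta_t\}$ whenever $\eta_s\ne\eta_t$.
Powers of two have this property with $\rho=1/2$,
and numbers with $d$ significant binary digits have it with $\rho=2^{-d}$.
The number of distinct rates and their order are unrestricted.

\begin{theorem}\label{thm:exact}
Let $0<\varepsilon\le1/20$, $0<\rho<1$ and
$\ln N\ge2\rho^{-3}\varepsilon^{-5}$.
For every $n$ and all $\rho$-separated rates
$\eta_1,\ldots,\eta_n\in(0,\varepsilon]$,
$$
R_n\ge(1-13\varepsilon)\Bigl(C_n+\frac18\sum_{t=1}^n\eta_t\Bigr)\,.
$$
\end{theorem}
\begin{proof}
We replace the mass by finitely many servers, turn their moves into losses,
and then compare the number of moves with $C_n$. Put
$$
m=\Bigl\lceil\frac1{\rho\varepsilon^2}\Bigr\rceil\,,\qquad
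\lambda=\frac\Lambda m\,,\qquad \tau=\rho^2\varepsilon^2\,.
$$
The assumption on $N$ gives $\lambda\tau\ge1/\varepsilon$.
Call the numbers $0,\beta_1,\ldots,\beta_n$ \emph{levels}.
Positive levels exceed $1$, and distinct levels satisfy
$|a-a'|\ge\rho\max\{a,a'\}$.
The \emph{window} of a level $a$ is $[(1-\tau)a,(1+\tau)a]$.
The windows of distinct levels $a,a'$ are at least
$\rho\max\{a,a'\}/2$ apart.
The open intervals between consecutive windows are \emph{gaps}.

\emph{The servers.}
There are $m$ servers, at positions $s_1\le\ldots\le s_m$,
all initially at~$0$.
At step $t$, let $j^-$ be the largest index of a server strictly to the left
of the window of $\beta_t$, or $0$ if there is none.
Let $j^+$ be the smallest index of a server strictly to the right of it,
or $m+1$ if there is none.
Each of these two servers, if it exists, moves by $1/\lambda$
towards $\beta_t$.
As $1/\lambda<\tau a$ for each positive level $a$,
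a moving server neither passes $\beta_t$ nor jumps over a window.
Positions are multiples of $1/\lambda$, so the order is preserved.
They stay in $[0,\max_t\beta_t]$.

Let $Z_t$ be the number of rightward moves up to step $t$, and let $Z=Z_n$.
There are at most $2Z$ moves in all, and $Z\ge1$ because of step~$1$.
A step is \emph{active} if some server moves and \emph{idle} otherwise.

\emph{The losses.}
Divide the experts into groups $0,\ldots,m$.
For $j<m$, group $j$ has $2\lceil e^{j\lambda}/2\rceil$ members.
These groups use at most $2N/(e^\lambda-1)\le N/2$ experts,
and group $m$ takes the rest.
Thus every group $j$ has between $e^{j\lambda}/2$ and $2e^{j\lambda}$ members.
In each group give equally many experts the signs $\sigma=1$ and $\sigma=-1$.
If $N$ is odd, the one remaining expert of group $m$ gets $\sigma=0$.

At an active step, the groups $j$ with $j^-\le j<j^+$ lose $1$
and the others lose~$0$.
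Pair off the idle steps in their order of occurrence,
starting with either the first or the second of them.
An expert of sign $\sigma$ loses $(1+\sigma)/2$ at the first step of a pair
and $(1-\sigma)/2$ at the second.
At unpaired idle steps everyone loses $1/2$.

By induction, the loss of group $j$ over the active steps so far
exceeds that of group $j-1$ by $\lambda s_j$.
The idle steps contribute a common amount, plus $\sigma/2$ while a pair
is unfinished.
So at step $t$, up to a common factor, the total weight of group $j$
lies between $v_j/2$ and $4v_j$, where
$$
v_0=1\,,\qquad v_j/v_{j-1}=e^{\lambda(1-\eta_ts_j)}\,,
$$
and the positions are taken before the move.
This ratio is at least $e^{1/\varepsilon}$ for $j\le j^-$
and at most $e^{-1/\varepsilon}$ for $j\ge j^+$.
At an active step the groups that lose $0$ therefore have normalized weight
at most $16/(e^{1/\varepsilon}-1)\le\varepsilon$,
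and the forecaster loses at least $1-\varepsilon$.
Group $0$ loses $0$ at exactly $Z$ active steps.
Hence the active steps contribute at least $(1-2\varepsilon)Z$
to the regret against any member of group~$0$.

Over a pair of idle steps each expert loses $1$.
The forecaster loses $1/2$ at the first step.
At the second step $t$ it loses
$$
\frac12+\frac{1-w}2\tanh\frac{\eta_t}2
\ge\frac12+(1-2\varepsilon)\frac{\eta_t}4\,,
$$
where $w\le2/N\le\varepsilon$ is the normalized weight of the expert of
sign $0$, if any.
Every idle step except the first is a second step in one of the two pairings.
The first idle step and the active steps number at most $3Z$ together,
and their rates are at most $\varepsilon$.
The better pairing thus gives
\begin{equation}\label{eq:RZ}
R_n\ge(1-3\varepsilon)\Bigl(Z+\frac18\sum_{t=1}^n\eta_t\Bigr)\,.
\end{equation}
The theorem will follow once we prove $Z\ge(1-10\varepsilon)C_n$.

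\emph{Two properties of the servers.}
First, a gap never contains more than one server.
Indeed, when a server enters a gap, that gap lies between its old position
and the window of $\beta_t$, so it was empty.
The other moving server stays on the other side of $\beta_t$.

Call a leftward move of server $j$ \emph{bad} if, just before it,
servers $j$ and $j+1$ both lie in $(a,(1+\tau)a]$ for some level $a$.
Call a rightward move of $j$ bad if, just before it,
$j$ and $j-1$ both lie in $[(1-\tau)a,a)$ for some level $a$.
The second property is that there are at most $\varepsilon Z$ bad moves.

To see this, fix $j<m$ and cut time into phases according to
the window that server $j+1$ has visited most recently.
Consider a phase whose window belongs to the level $a$.
If $a=0$, it has no bad leftward moves of $j$.
Let $a>0$.
Throughout the phase, server $j+1$ is to the left of all higher windows.
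So $j$ can move right only when $\beta_t\le a$,
and such a move ends at or below $a$.
The bad leftward moves of $j$ in this phase therefore start at
distinct points, and there are at most $\lambda\tau a+1\le2\lambda\tau a$
of them.
Server $j+1$ made at least $\lambda\rho a/2$ moves in the preceding phase
to reach the window of $a$.
Thus the bad leftward moves of $j$ number at most $4\tau/\rho$ times
the moves of $j+1$.
Rightward moves are treated symmetrically.
In total there are at most $(8\tau/\rho)\cdot2Z\le\varepsilon Z$ bad moves.

\emph{A backward chain.}
Define a Markov chain $B_n,B_{n-1},\ldots,B_0$ on the levels,
starting from $B_n=0$.
Suppose that the law of $B_t$ has been defined, and let $B_t=a$.
If $a=\beta_t$, the chain \emph{stays}, that is, $B_{t-1}=a$.
Otherwise consider the side of $\beta_t$ that contains~$a$.
\begin{itemize}
\item
If no server moves on this side at step $t$, the chain \emph{drifts}:
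$B_{t-1}=\beta_t$.
\item
If a server moves on this side, let $c$ be the first level at or beyond
its old position, as seen from $\beta_t$.
Let $l<r$ be the numbers $\beta_t$ and $c$ in increasing order.
If $a\in(l,r)$, the move is not bad, and
$\Prob(a\le B_t<r)\ge\varepsilon$, then the chain \emph{splits}:
$B_{t-1}$ takes the values $l$ and $r$, with conditional mean $a$.
In all other cases it stays.
\end{itemize}
Let $D^+$ and $D^-$ be the expected total lengths of the upward and the
downward drifts. Then $\E B_0=D^+-D^-$, and in particular $D^-\le D^+$. Put
$$
M=\sum_{t=1}^n\Prob(B_{t-1}\ne\beta_t)\,,\qquad
S=\sum_{t=1}^n\E\bigl[(B_t-l)\ind{B_t\text{ splits}}\bigr]\,.
$$
As $U_t$ is admissible, $\E U_t(B_t)-\E U_t(B_{t-1})$ is at most
$\Lambda$ times the expected downward drift at step $t$.
Applying~\eqref{eq:U} at $B_{t-1}$ and summing over $t$, we obtain
\begin{equation}\label{eq:CM}
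C_n=U_n(0)\le M+\Lambda D^-+\Lambda\E B_0=M+\Lambda D^+\,.
\end{equation}

For a split of $a$, put
$G(a,s)=\E[(B_{t-1}-s)^+\mid B_t=a]-(a-s)^+$.
This vanishes for $s\notin(l,r)$, and otherwise
\begin{equation}\label{eq:G}
G(a,s)=\frac{(\min\{a,s\}-l)(r-\max\{a,s\})}{r-l}\,.
\end{equation}
Let $B'$ be an independent copy of the chain and let
$\Gamma_t=\E\min\{B_t,B'_t\}$.
For fixed $s$, a split of $a$ lowers the expectation of $\min\{a,s\}$
by $G(a,s)\ge0$, and a drift raises it by at most $(\beta_t-a)^+$.
Replacing first $B_t$ by $B_{t-1}$ and then $B'_t$ by $B'_{t-1}$ gives
$$
\Gamma_{t-1}\le\Gamma_t+2D^+_t
-\E\bigl[G(B_t,B'_t)\ind{B_t\text{ splits}}\bigr]\,,
$$
where $D_t^+$ is the expected upward drift at step $t$.
Every level $s\in[a,r)$ satisfies $r-s\ge\rho r$,
and hence $G(a,s)\ge\rho(a-l)$.
When $a$ splits, $B'_t$ is such a level with probability at least
$\varepsilon$. Since $\Gamma_n=0\le\Gamma_0$, summation gives
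\begin{equation}\label{eq:S}
\rho\varepsilon S\le2D^+\,.
\end{equation}

\emph{The comparison.}
With the positions taken after step $t$, let
$$
\Psi_t(b)=Z_t+\lambda\sum_{j=1}^m(b-s_j)^+\,.
$$
Then $\Psi_0(b)=\Lambda b$, $\Psi_n(0)=Z$ and $\Psi_t\ge\Psi_{t-1}$.
Moreover, $\Psi_t(b)=\Psi_{t-1}(b)+1$ when $b$ is at or beyond
the old position of a moving server, as seen from $\beta_t$.
For each level $a$ we find an error term $e$ such that
\begin{multline}\label{eq:step}
\Psi_t(a)\ge
\E\bigl[\Psi_{t-1}(B_{t-1})+\ind{B_{t-1}\ne\beta_t}\bigm|B_t=a\bigr]\\
+\Lambda(a-\beta_t)^+\ind{a\text{ drifts}}-e\,.
\end{multline}

Suppose that $a$ stays.
We can take $e=0$ unless $a\in(l,r)$, in which case we take $e=1$.
For a move that is not bad, the levels of $(l,r)$ that stay have total
probability less than $\varepsilon$: apply the rule to the smallest of them.
The expected sum of these errors over all steps is thus at most
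$\varepsilon\cdot2Z+\varepsilon Z=3\varepsilon Z$.

Suppose that $a$ drifts.
If $a>\beta_t$, then $\Psi_t$ has slope $\Lambda$ to the right of
$(1+\tau)\beta_t$.
If $a<\beta_t$, it is constant to the left of $(1-\tau)\beta_t$.
In both cases we can take
$e=\Lambda\tau\beta_t\le\rho\varepsilon^2\Lambda|a-\beta_t|$.
The expected sum of these errors is at most
$\rho\varepsilon^2\Lambda(D^++D^-)\le\varepsilon\Lambda D^+$.

Suppose that $a$ splits.
Both $b=l$ and $b=r$ satisfy
$\Psi_t(b)\ge\Psi_{t-1}(b)+\ind{b\ne\beta_t}$,
so we can take $e=\lambda\sum_jG(a,s_j)$.
By~\eqref{eq:G} we always have $G(a,s)\le a-l$.
If $s$ lies in the window of $l$ or of $r$, then
$G(a,s)\le(\tau/\rho)(a-l)$,
because $a-l\ge\rho l$ and $r-l\ge\rho r$.

At most two servers of $(l,r)$ lie outside these two windows.
Indeed, any such server other than the moving one is at or beyond
the old position of the moving one.
By the choice of $c$, it lies either in the last gap before $c$
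or in the far half of the preceding window.
The second case would make the move bad,
and the gap holds at most one server.
Hence
$$
e\le(\Lambda\tau/\rho+2\lambda)(a-l)\le3\rho\varepsilon^2\Lambda(a-l)\,.
$$
By~\eqref{eq:S}, the expected sum of these errors is at most
$6\varepsilon\Lambda D^+$.

Taking expectations in~\eqref{eq:step} and summing over $t$, we get
$$
Z\ge M+\Lambda D^+-3\varepsilon Z-7\varepsilon\Lambda D^+\,.
$$
Together with~\eqref{eq:CM} this gives
$(1+3\varepsilon)Z\ge(1-7\varepsilon)C_n$,
and so $Z\ge(1-10\varepsilon)C_n$.
Substitution into~\eqref{eq:RZ} completes the proof.
\end{proof}

For rates that are not separated, one must take into account that
very close rates produce almost the same weights. With $b_0=0$, put
\begin{align*}
K_n&=\min_{b_1,\ldots,b_n\ge0}\ \sum_{t=1}^n
\Bigl(\Lambda(b_t-b_{t-1})^++\min\{1,\Lambda|1-\eta_tb_t|\}\Bigr)\,,\\
E_n&=\sum_{t=1}^n\min\{1,\eta_t/8\}\,.
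\end{align*}

\begin{theorem}\label{thm:all}
For every $N\ge2$, every $n\ge1$ and all positive rates,
$$
\frac{K_n+E_n}{40}\le R_n\le K_n+E_n\,.
$$
\end{theorem}
\begin{proof}
Write $\ell_i=\ell(f_{i,t},y_t)$.
For $b>0$ let $p^{b,u}$ be the probability vector proportional to
$e^{-(L_{i,t-1}+u\ell_i)/b}$. Then
$$
\Phi_t(b)-\Phi_{t-1}(b)=\widehat L_t-\widehat L_{t-1}
-\int_0^1\sum_{i=1}^Np_i^{b,u}\ell_i\,du\,.
$$
Put $\alpha=\min\{b/\beta_t,\beta_t/b\}$.
The vectors $p^{b,u}$ and $p^{\beta_t,u}$ are, in some order,
of the form $p$ and $p'$ with $p'_i=p_i^\alpha/\sum_kp_k^\alpha$.
The power mean inequality, also used in~\cite{Ch}, gives
$\sum_kp_k^\alpha\le N^{1-\alpha}$, so $p'_i\ge N^{\alpha-1}p_i$.
Their total variation distance is therefore at most
$1-N^{\alpha-1}\le\Lambda|1-\eta_tb|$. By~\eqref{eq:Phi},
$$
\Phi_t(b)-\Phi_{t-1}(b)\le\min\{1,\ \eta_t/8+\Lambda|1-\eta_tb|\}\,,
$$
and this extends to $b=0$ by continuity.
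Also $\Phi_{t-1}(b_t)\le\Phi_{t-1}(b_{t-1})+\Lambda(b_t-b_{t-1})^+$,
$\Phi_0(0)=0$ and $\Phi_n(0)\le\Phi_n(b_n)$.
Summing over $t$ proves the upper bound.

Next we show that $E_n\le7R_n$.
Suppose that the experts are tied before step $t-1$.
Let $\lceil N/2\rceil$ of them lose $1$ and then $0$,
and let the others lose $0$ and then $1$. They are tied again after step $t$.
With $\theta=\lceil N/2\rceil/N\in[\frac12,\frac23]$, the regret has grown by
$$
\frac{\theta(1-\theta)(1-e^{-\eta_t})}{1-\theta+\theta e^{-\eta_t}}
\ge\frac49\tanh\frac{\eta_t}2\ge\frac25\min\{1,\eta_t/8\}\,.
$$
Doing this for all even $t$, or for all odd $t\ge3$, shows that
the terms of $E_n$ with $t\ge2$ sum to at most $5R_n$.
The first term is at most $2R_n$, since step $1$ alone can produce
regret $1-1/N$.

Finally we show that $K_n\le32R_n$.
At each step let expert $1$ lose $(1-\delta)/2$ and all others
lose $(1+\delta)/2$, where $\delta=\pm1$.
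If $x$ is the sum of the earlier values of $\delta$, the other experts have
normalized total weight $q_t(x)$, where
$$
h(q_t(x))=\ln(N-1)-\eta_tx\,,\qquad h(q)=\ln\frac q{1-q}\,.
$$
For integer $x$ define
$$
V_n(x)=(-x)^+\,,\qquad
V_{t-1}(x)=\max_{\delta=\pm1}\bigl(q_t(x)\delta+V_t(x+\delta)\bigr)\,.
$$
Then $V_0(0)$ is the largest regret on such sequences, so $V_0(0)\le R_n$.
Bounding each maximum below by the average gives $V_t\ge V_n$.
Hence $g_t(u)=\min_x(V_t(x)+ux)$ is attained for
$u\in I=[\frac16,\frac12]$, and $g_n=0$, $g_0\le R_n$.
Let $x_t(u)$ attain $g_{t-1}(u)$.
It is a supergradient of the concave function $g_{t-1}$,
so it is non-increasing in $u$.
For $x=x_t(u)$ and either $\delta$, the recursion gives
$g_{t-1}(u)\ge(q_t(x)-u)\delta+g_t(u)$. Thus $d_t=g_{t-1}-g_t$ satisfies
\begin{equation}\label{eq:d}
d_t(u)\ge|q_t(x_t(u))-u|\,,\qquad\sum_{t=1}^nd_t(u)\le R_n\,.
\end{equation}

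Put
$$
\bar x_t=3\int_Ix_t(u)\,du
=3\bigl(g_{t-1}(\tfrac12)-g_{t-1}(\tfrac16)\bigr)\,,\qquad
A=\ln(N-1)-3\int_Ih(u)\,du\,.
$$
Since $h$ is concave on $I$, we have $A\ge\ln(N-1)-h(\frac13)\ge\Lambda$.
Choose $b_t=(\bar x_t)^+/A$, and set $\bar x_{n+1}=b_{n+1}=0$.
As $\bar x_t-\bar x_{t+1}\le3d_t(\frac12)$,
$$
\Lambda\sum_{t=1}^n(b_t-b_{t-1})^+
=\Lambda\sum_{t=1}^n(b_t-b_{t+1})^+\le3R_n\,.
$$
Furthermore,
$$
\Lambda|1-\eta_tb_t|\le|A-\eta_t\bar x_t|
\le3\int_I\bigl|h(q_t(x_t(u)))-h(u)\bigr|\,du\,.
$$
If $d_t(\frac16)\le\frac1{12}$ and $d_t(\frac12)\le\frac13$, then
by~\eqref{eq:d} the non-decreasing function $q_t(x_t(u))$ maps $I$ into
$[\frac1{12},\frac56]$, where $h$ is $14$-Lipschitz.
So in every case
$$
\min\{1,\Lambda|1-\eta_tb_t|\}
\le14\cdot3\int_Id_t(u)\,du+12d_t(\tfrac16)+3d_t(\tfrac12)\,.
$$
By~\eqref{eq:d} these terms sum to at most $29R_n$.
Hence $K_n\le32R_n$, and the lower bound follows.
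\end{proof}

The separation assumption cannot be dropped from Theorem~\ref{thm:exact}.
Let $\beta_t$ equal $\beta=\sqrt{n/\Lambda}$ at odd steps
and $\beta+1/\Lambda$ at even steps.
Each even step then takes a full unit of rightward work,
so $C_n\ge\lfloor n/2\rfloor$.
But Theorem~\ref{thm:all} with $b_t=\beta$ gives $R_n\le3\sqrt{n\ln N}$.
For general non-separated rates, and for small $N$,
the exact constant is not determined here.

When the rates are not monotone, the usual potential argument gives,
with $\beta_0=0$,
\begin{equation}\label{eq:usual}
R_n\le\Lambda\sum_{t=1}^n(\beta_t-\beta_{t-1})^+
+\frac18\sum_{t=1}^n\eta_t\,.
\end{equation}
Balsubramani~\cite{Ba} turns this accounting into an identity for the regret
on a given loss sequence, valid for arbitrary rates.
The bound~\eqref{eq:upper} is never larger than~\eqref{eq:usual},
because~\eqref{eq:U} gives
$U_t(\beta_t)\le U_{t-1}(\beta_{t-1})+\Lambda(\beta_t-\beta_{t-1})^+$.
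A single increase of the rate can make it smaller.
If the rate is $\Lambda/(2k)$ for $k$ steps and then $\Lambda/k$
for at least $k$ steps, the first term of~\eqref{eq:usual} is $2k$,
whereas $C_n=3k/2$.
The orders of growth can differ too.
If the rate $\sqrt{\Lambda/n}$ is doubled at $\lfloor\sqrt n\rfloor$ isolated
steps, then~\eqref{eq:usual} is linear in $n$,
whereas~\eqref{eq:U} gives $C_n\le\sqrt{n\Lambda}+\sqrt n$.

The closest earlier lower bounds concern the best member of a family
of rate sequences.
Gravin, Peres and Sivan~\cite{GPS} show that, for even $N$ and $n\to\infty$,
the best non-increasing rates have regret asymptotic to $\sqrt{(n/2)\ln N}$,
and that arbitrary rates have at least $2/3$ of this regret.
The pairs of opposite losses used above are their looping construction.
Fang, Harvey, Portella and Friedlander~\cite{FHPF} show that the bound
$\sqrt{n\ln N}$ of~\cite{Ch} is the best possible for rates of the form
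$c/\sqrt t$.
Theorems~\ref{thm:exact} and~\ref{thm:all} give matching upper and lower
bounds for each sequence of rates separately.

The rule of moving the nearest server on each side is due to
Chrobak, Karloff, Payne and Vishwanathan~\cite{CKPV}.
Here the work per request is capped, so a request need not be reached.
The quantity $\Gamma_t$ is an analogue of the sum of pairwise distances
in their potential function.

\end{document}
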